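\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Size}{\operatorname{Size}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{Random Critical Values and the Number of Nuisance Parameters:
A Stein Phenomenon for the Parametric Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a parametric bootstrap test hold its level and still improve on the
worst-case test? We show that the answer depends on the number of nuisance
parameters. In Gaussian models with one or two of them, a bootstrap test that
improves on a worst-case test of size $\delta$ is oversized at levels
arbitrarily close to $\delta$, for every continuously distributed test
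statistic. With three or more this is false. For example, a $5\%$ bootstrap
test after group Lasso selection holds its level if and only if there are at
least three nuisance parameters. In regular parametric models with at most two
nuisance parameters, the bootstrap is asymptotically valid at all levels if and
only if it is consistent, and again this fails in higher dimensions. For
posterior predictive tests in general models, the dividing line is recurrence
of Eaton's Markov chain.
\end{abstract}

\section{Introduction}

Let the distribution of the data $X$ depend on a parameter of interest $\alpha$
and a nuisance parameter $\beta\in B$. Consider tests of $H_0:\alpha=\alpha_0$
that reject for large values of a given real-valued statistic $T=T(X)$. Write
$P_\beta$ for the distributions under $H_0$ and set, for $0<\delta<1$,
\begin{equation*}
c_\beta(\delta)=\min\{t:P_\beta(T>t)\le\delta\},\qquad
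c_{\sup}(\delta)=\sup_{\beta\in B}c_\beta(\delta).
\end{equation*}
The \emph{worst-case test} rejects if $T>c_{\sup}(\delta)$. The \emph{parametric
bootstrap test} replaces $\beta$ by an estimator $\hat\beta$ and rejects if
$T>c_{\hat\beta}(\delta)$. Its size is
\begin{equation*}
\Size(\delta)=\sup_{\beta\in B}P_\beta\left(T>c_{\hat\beta}(\delta)\right).
\end{equation*}
It improves on the power of the worst-case test when
\begin{equation}
P_\beta\left(c_{\hat\beta}(\delta)<T\le c_{\sup}(\delta)\right)>0. \label{pos}
\end{equation}
Can (\ref{pos}) hold together with $\Size(\delta)\le\delta$?

Proposition 1 of Leeb and P\"otscher (2014), which builds on Theorem 2.1 of Loh
(1985), says that it cannot if $T$ is continuously distributed and (\ref{pos})
holds at a maximizer of $c_\beta(\delta)$. Such size distortions are the reason
for the confidence set corrections of Loh (1985), Berger and Boos (1994),
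Silvapulle (1996), and McCloskey (2017). The argument, however, rests entirely
on the existence of a maximizer. It gives no information when the worst case is
only approached at infinity, as happens for statistics based on shrinkage
estimators.

Other work does not settle the question either. Loh and Zheng (2009), Drton and
Williams (2011), and Barber and Janson (2022) exhibit size distortions for
particular statistics. Beran (1997) characterizes consistency of the bootstrap.
Tuvaandorj (2026) does so for likelihood ratio tests, and also shows that the
conditional quantile is the only critical value based on the restricted fit that
gives a similar test. But holding the level is an inequality, and this is weaker
than consistency or similarity. Robins, van der Vaart, and Ventura (2000) and
Cavaliere and Georgiev (2020) describe situations in which an inconsistent
bootstrap does not over-reject asymptotically.

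We show that the answer changes between two and three nuisance parameters.
Theorem \ref{main} removes the need for a maximizer in dimensions one and two.
Theorem \ref{example} shows that in every higher dimension the bootstrap can
hold its level exactly and gain power, even after model selection. Theorems
\ref{asy} and \ref{ppp} establish the corresponding dichotomies for regular
parametric models and for posterior predictive tests. The cause is recurrence of
the random walk $\beta\to\hat\beta$. The link between recurrence and Stein's
phenomenon in estimation is due to Brown (1971) and Eaton (1992), and the use of
superharmonic functions in that context goes back to Stein (1981). To our
knowledge, a connection with the level of bootstrap tests has not been made
before.

We start with the following model. Throughout, $\phi$ denotes the standard normal
density (of any dimension), $\Phi$ the univariate cdf, $N$ a standard normal
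vector in $\mathbb{R}^d$, and $C$ a finite constant that may change from line to
line.

\medskip
\noindent\textbf{Assumption G.} \emph{$B=\mathbb{R}^d$, there is a statistic $S$
with $dP_\beta/dP_0=\exp(\beta'S-|\beta|^2/2)$, and $\hat\beta=S$.}
\medskip

Thus $S\sim N(\beta,I_d)$ is the maximum likelihood estimator under $H_0$, and
all $P_\beta$ have the same null sets. After standardization, this covers normal
linear regression with known variance as well as the limit experiment of any
regular parametric null model. The statistic $T$ may involve any model selection
procedure, and nothing is assumed about its dependence on $S$.

\begin{theorem}
\label{main}Suppose Assumption G holds and $0<\delta<1$. Suppose that $T$ has no
atom strictly above $\inf_\beta c_\beta(\delta)$, and that the worst-case test
has size $\delta$, i.e.,
\begin{equation}
\sup_\beta P_\beta\left(T>c_{\sup}(\delta)\right)=\delta. \label{exact}
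\end{equation}
Suppose further that either

(a) $d\le2$, or

(b) $d\ge3$ and $\sup_t|P_\beta(T\ge t)-G(t)|=O(|\beta|^{-a})$ as
$|\beta|\to\infty$, for some function $G$ and some $a>d-2$.

\noindent Then (\ref{pos}) implies that $\Size(u)>u$ for levels $u<\delta$
arbitrarily close to $\delta$.
\end{theorem}

Condition (\ref{exact}) holds, e.g., if $c_{\sup}(\delta)$ is finite and the null
cdfs of $T$ are equicontinuous there. Because $\Size$ is nondecreasing,
$\Size(u)>u$ persists on an interval to the right of $u$. Hence, if the
assumptions and (\ref{pos}) hold for all $\delta$ in an interval, the test is
oversized on an open and dense set of levels in that interval. The proof counts
the pairs of samples that $T$ and the bootstrap $p$-value rank differently. Once
inequality (\ref{energy}) below is in place, a cut-off argument of the kind
familiar from potential theory shows that such pairs cannot occur.

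\medskip
\begin{proof}
Put $G_\beta(t)=P_\beta(T\ge t)$ and $c=c_{\sup}(\delta)$, and let $p=G_S(T)$ be
the bootstrap $p$-value. By Lemma \ref{pvalue} in the Appendix,
$\{T>c_S(u)\}=\{p<u\}$ almost surely for each $u\le\delta$. In particular,
$p<\delta$ almost surely on $\{T>c\}$. Assume, contrary to the claim, that
$\Size(u)\le u$ on some interval $(\delta_1,\delta)$ with $0<\delta_1<\delta$.
Then, for every $\beta$,
\begin{equation}
P_\beta(p\le u)\le u\quad(\delta_1<u<\delta),\qquad P_\beta(p<\delta)\le\delta.
\label{valid}
\end{equation}

\emph{Step 1: Pairs that are ranked differently.} For a sample point $x$, let
$P^*$ and $E^*$ refer to a bootstrap sample $X^*\sim P_{S(x)}$. A star on a
function means that it is evaluated at $X^*$ rather than at $x$. Let
$D=\{T>c,\ \delta_1<p<\delta\}$, and write $x\prec X^*$ if both points lie in
$D$, $T<T^*$, and $p<p^*$. For $x\in D$ define
\begin{equation*}
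U(x)=P^*(x\prec X^*)=P^*(T^*>T,\ p^*>p),\qquad L(x)=P^*(T^*\le T,\ p^*\le p).
\end{equation*}
Since $P^*(T^*>T)=p$, we have $P^*(p^*\le p)=p-U+L$. Hence (\ref{valid}) gives
\begin{equation*}
\sigma:=U-L=p-P^*(p^*\le p)\ge0.
\end{equation*}
For $y>0$, (\ref{valid}) also gives
\begin{equation*}
P^*(p<p^*\le p+y,\ p^*<\delta)\le(p+y)-(p-\sigma)=y+\sigma.
\end{equation*}
Therefore $P^*(x\prec X^*,\ p^*-p>y)\ge U-y-\sigma=L-y$. Integrating over
$0<y<L$, we obtain
\begin{equation}
E^*\left[(p^*-p)\one(x\prec X^*)\right]\ge L^2/2. \label{gap}
\end{equation}
We also record that
\begin{equation}
U^2=L^2+\sigma(U+L)\le L^2+2\sigma U. \label{square}
\end{equation}

\emph{Step 2: Symmetry.} Define $d\mu=dP_0/\phi(S)$. Then
$dP_\beta=\phi(S-\beta)\,d\mu$, and the image of $\mu$ under $S$ is Lebesgue
measure. The measure
$\mu(dx)P^*(dx^*)=\phi(S^*-S)\,\mu(dx)\mu(dx^*)$ is symmetric in $(x,x^*)$. Let
$\psi\ge0$ be a bounded function that vanishes for large $|S|$. Since
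$L\ge P^*(X^*\prec x)$, symmetry gives
$\int_D\psi L\,d\mu\ge\int_DE^*[\psi^*\one(x\prec X^*)]\,d\mu$. Consequently,
\begin{equation}
\int_D\psi\sigma\,d\mu\le\int_DE^*\left[(\psi-\psi^*)\one(x\prec X^*)\right]d\mu.
\label{flow}
\end{equation}
Take $\psi=\zeta(S)(1+p)$, where $0\le\zeta\le1$ has compact support. Then
$\psi-\psi^*\le-\zeta(p^*-p)+2(\zeta-\zeta^*)_+$, and (\ref{gap})--(\ref{flow})
yield
\begin{equation}
\int_D\zeta U^2\,d\mu\le\int_D\zeta(L^2+2\sigma)\,d\mu
\le4\int_DE^*\left[(\zeta-\zeta^*)_+\one(x\prec X^*)\right]d\mu. \label{energy}
\end{equation}

\emph{Step 3: $U=0$ almost everywhere on $D$.} In case (a), take $\eta_k$ and
$\omega_k$ from Lemma \ref{cutoff} and put $\zeta=\eta_k^2$. Then
\begin{equation*}
(\zeta-\zeta^*)_+\le2\eta_k|\eta_k-\eta_k^*|
\le2\eta_k\omega_k+2\left(|\eta_k-\eta_k^*|-\omega_k\right)_+.
\end{equation*}
By (\ref{energy}), the Cauchy--Schwarz inequality, and the lemma, the finite
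numbers $I_k=\int_D\eta_k^2U^2d\mu$ satisfy
$I_k\le8I_k^{1/2}(\int\omega_k^2\,ds)^{1/2}+o(1)$. Thus $I_k\to0$, and Fatou's
lemma gives the claim.

In case (b) we may assume $a\le d$. Note that $G$ is nonincreasing. For large
$R$, let $\varepsilon=C_0R^{-a}$, with a constant $C_0>0$ such that
$\sup_t|G_s(t)-G(t)|\le\varepsilon$ for $|s|\ge R/2$. Put
$\ell=4(d\log R)^{1/2}$, and call $X^*$ \emph{near} if $|S^*-S|\le\ell$. This
fails with probability at most $Ce^{-\ell^2/4}=CR^{-4d}$.

Suppose $x\in D$ and $|S|\ge R$. If $X^*$ is near and $x\prec X^*$, then $T^*>T$
and $G_S(T^*)\ge p^*-2\varepsilon>G_S(T)-2\varepsilon$. As $G_S$ is continuous on
$(c,\infty)$, this has probability at most $2\varepsilon$. So
$U\le3\varepsilon$ for large $R$, and (\ref{square}) gives
\begin{equation}
U^2\le6(\varepsilon\sigma+L^2/2)\quad\text{on }D\cap\{|S|\ge R\}. \label{small}
\end{equation}

Let $0\le\eta\le1$ be $R^{-1}$-Lipschitz, equal to $1$ for $2R\le|s|\le4R$, and
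equal to $0$ unless $R<|s|<5R$. Put $w=2\varepsilon+p-G(T)$ and
$\psi=\eta(S)^2w$. We have $\varepsilon\le w\le3\varepsilon$ if $|S|\ge R/2$, and
$w^*-w\ge p^*-p$ if $x\prec X^*$. Hence, for $x\prec X^*$ and large $R$,
\begin{equation*}
\psi-\psi^*\le-\eta^2(p^*-p)+6\varepsilon\eta\ell/R
+2\cdot\one(\eta>0,\ X^*\text{ is not near}).
\end{equation*}
With $Y=\int_D\eta U\,d\mu$, we get from (\ref{gap}) and (\ref{flow}) that
\begin{equation*}
\int_D\eta^2(\varepsilon\sigma+L^2/2)\,d\mu\le6\varepsilon\ell R^{-1}Y+CR^{-3d}.
\end{equation*}
By (\ref{small}) and the Cauchy--Schwarz inequality,
$Y^2\le C\varepsilon\ell R^{d-1}Y+CR^{-2d}$. Thus
$Y\le C(\varepsilon\ell R^{d-1}+R^{-d})$.

Now apply (\ref{energy}) with an $R^{-1}$-Lipschitz $\zeta$ that equals $1$ for
$|s|\le3R$ and $0$ for $|s|\ge4R$. If $X^*$ is near, then
$(\zeta-\zeta^*)_+\le\eta\ell/R$. Therefore
\begin{equation*}
\int_{D\cap\{|S|\le3R\}}U^2d\mu\le4\ell R^{-1}Y+CR^{-3d}
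\le CR^{d-2-a}\log R+o(1),
\end{equation*}
which tends to zero as $R\to\infty$.

\emph{Step 4: Conclusion.} Since $L\le U$, also $L=0$ almost everywhere on $D$.
By (\ref{pos}), the event $\{T\le c,\ p\le u\}$ has positive probability for some
$u\in(\delta_1,\delta)$, and this is so under every $P_\beta$. Hence $L(x)>0$ for
every $x\in D$ with $p(x)>u$, and these points must form a null set. In other
words, $p\le u$ almost surely on $\{T>c\}$. But then (\ref{valid}) gives
$\sup_\beta P_\beta(T>c)\le u<\delta$, contradicting (\ref{exact}).
\end{proof}

Part (a) also applies for arbitrary $d$ if the null distribution of $T$ depends
on $\beta$ only through at most two linear combinations. [Rotate so that these
involve only the first two coordinates, and set the others to zero.] Under a
smoothness condition, the distortion occurs at the level $\delta$ itself.

\begin{proposition}
\label{smooth}Suppose Assumption G holds with $d\le2$, and all $c_\beta(\delta)$
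lie in a bounded open interval $J$. Suppose that, on $J$, the conditional
distribution of $T$ given $S=s$ has a density $f(t|s)$ such that $0<f\le M$ and
$\log f(\cdot|s)$ is $M$-Lipschitz, for some constant $M$. Then
$\Size(\delta)>\delta$ unless $c_\beta(\delta)$ is constant in $\beta$.
\end{proposition}

\begin{proof}
Write $c_\beta=c_\beta(\delta)$, which is continuous in $\beta$ under these
assumptions. If $\Size(\delta)\le\delta$, then for every $\beta$
\begin{equation*}
0\le\int\phi(s-\beta)\int_{c_\beta}^{c_s}f(t|s)\,dt\,ds
\le\int\phi(s-\beta)f(c_s|s)\frac{e^{M(c_s-c_\beta)}-1}{M}\,ds.
\end{equation*}
Put $h(s)=e^{Mc_s}$ and $\kappa(\beta,s)=f(c_\beta|\beta)f(c_s|s)\phi(s-\beta)$.
Then we have $\int\kappa(\beta,s)(h(\beta)-h(s))\,ds\le0$. Multiply by
$\eta_k(\beta)^2h(\beta)$, with $\eta_k$ from Lemma \ref{cutoff}, integrate over
$\beta$, and use the symmetry of $\kappa$. This gives
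\begin{equation*}
\iint\kappa\left(\eta_k(\beta)h(\beta)-\eta_k(s)h(s)\right)^2
\le\iint\kappa\,h(\beta)h(s)\left(\eta_k(\beta)-\eta_k(s)\right)^2\to0.
\end{equation*}
By Fatou's lemma, $h$ is constant.
\end{proof}

Remark \ref{sharp} in the Appendix shows that some such condition is needed for a
statement about a single level. It also shows that Theorem \ref{main} needs both
(\ref{exact}) and the use of the estimator computed under $H_0$. The next section
shows that the bounds $d\le2$ and $a>d-2$ are best possible.

\section{An Illustrative Example}

Consider the regression model
\begin{equation*}
y=\alpha x+W\beta+\epsilon,\qquad\epsilon\sim N(0,I_n),
\end{equation*}
where the nonstochastic matrix $(x:W)$ has full column rank $d+1$. We
parameterize so that $W'W=I_d$; the regressor $x$ need not be orthogonal to $W$.
The hypothesis is $\alpha=0$, and Assumption G holds with $S=W'y$. Let
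$\hat\theta$ be the unrestricted least-squares estimator of
$\theta=(\alpha,\beta')'$, and let $Z$ be its first component divided by its
standard deviation. Under $H_0$, $Z$ is standard normal and independent of $S$.
The vector of fitted values has length $\varrho=(Z^2+|S|^2)^{1/2}$.

For $\lambda>0$ and $a>0$, consider the estimator
\begin{equation*}
\tilde\theta=\left(1-(\lambda/\varrho)^a\right)_+\hat\theta,
\end{equation*}
which drops the group of regressors if $\varrho\le\lambda$. For $a=1$ it
minimizes $|y-(x:W)\theta|^2/2+\lambda|(x:W)\theta|$, and so is the group Lasso of
Yuan and Lin (2006) with one standardized group. For $a=2$ it is a positive-part
James--Stein estimator. The two-sided test based on the first component of
$\tilde\theta$ uses
\begin{equation*}
T=|Z|\left(1-(\lambda/\varrho)^a\right)_+.
\end{equation*}

The only atom of $T$ is at zero. From $|Z|(1-(\lambda/|S|)^a)\le T\le|Z|$ and the
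boundedness of $t\phi(t)$ we get
\begin{equation}
\sup_t\left|P_\beta(T\ge t)-\Pr(|Z|\ge t)\right|=O(|\beta|^{-a}). \label{rate}
\end{equation}
Put $z_0=\Phi^{-1}(1-\delta/2)$. Since $P_\beta(T\ge z_0)<\delta$, we have
$c_\beta(\delta)<z_0$ for every $\beta$, while $c_\beta(\delta)\to z_0$ as
$|\beta|\to\infty$. So $c_{\sup}(\delta)=z_0$ is not attained, and (\ref{exact})
holds. Given $S$, the support of $T$ is $[0,\infty)$. Hence (\ref{pos}) holds, and
the bootstrap test has strictly greater power than the worst-case test at every
alternative.

\begin{theorem}
\label{example}Let $\lambda>0$ and $a>0$ be arbitrary.

(i) If $d<a+2$, then $\Size(\delta)>\delta$ for every $0<\delta<1$.

(ii) If $d\ge a+2$, then $\Size(\delta)=\delta$ for every
$0<\delta\le1-\Phi(\sqrt2)=0.078\ldots$

\noindent In particular, the $5\%$ bootstrap test holds its level for the group
Lasso if and only if $d\ge3$, and for the James--Stein estimator if and only if
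$d\ge4$.
\end{theorem}

\begin{proof}
For $t>0$ and $r=|s|$ we have
\begin{equation*}
f_t(s):=P_\beta(T>t\mid S=s)=2(1-\Phi(z)),
\end{equation*}
where $z=z_t(r)>t$ is the unique positive solution of
\begin{equation}
z\left(1-\lambda^a(z^2+r^2)^{-a/2}\right)=t. \label{root}
\end{equation}
The solution is continuous and strictly decreasing in $r$. Note that
$P_s(T>t)=Ef_t(s+N)$.

We begin with (ii), where necessarily $d\ge3$. Fix $t>0$ and put $A=1-t/z$ and
$v=r^{2-d}$. From (\ref{root}), $r^2=\lambda^2A^{-2/a}-t^2(1-A)^{-2}$, and thus
\begin{equation*}
v=\lambda^{2-d}A^{(d-2)/a}
\left(1-\frac{t^2A^{2/a}}{\lambda^2(1-A)^2}\right)^{-(d-2)/2}.
\end{equation*}
Binomial expansions express the right-hand side as a series in powers $A^m$, with
nonnegative coefficients and $m\ge(d-2)/a\ge1$. Hence $v$ is increasing and convex
in $A$, so $A$ is increasing and concave in $v$.

The function $A\mapsto2(1-\Phi(t/(1-A)))$ has derivative $-2z^2\phi(z)/t$. It is
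therefore decreasing, and it is convex where $z\ge\sqrt2$. By the bound on
$\delta$, $f_t\le2\delta$ implies $z\ge\sqrt2$. Consequently $f_t$ is a continuous
decreasing function of $v$ that is convex where $f_t\le2\delta$, and Lemma
\ref{mean} applies to it.

For $s\ne0$, let $t(s)=z_0(1-\lambda^a(z_0^2+|s|^2)^{-a/2})_+$. If $t(s)>0$, then
$f_{t(s)}(s)=\delta$, and Lemma \ref{mean} gives $P_s(T>t(s))\ge\delta$. Since
$P_s(T>t)$ is strictly decreasing for $t\ge0$, it follows that
$c_s(\delta)\ge t(s)$. This inequality is trivial if $t(s)=0$. As $T$ is
nondecreasing in $|Z|$ for fixed $S$, the event $T>c_S(\delta)$ implies
$|Z|>z_0$ almost surely. Thus $\Size(\delta)\le\delta$, and equality follows from
(\ref{exact}).

For (i), write (\ref{root}) as $z(1-\lambda^ay_1(1+z^2y_2)^{-a/2})=t$ with
$y_1=r^{-a}$ and $y_2=r^{-2}$. At $y_1=0$ the solution is $z=t$. The implicit
function theorem therefore gives, for large $r$ and $t$ near $z_0$,
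\begin{equation*}
f_t(s)=2(1-\Phi(t))-r^{-a}F(t,r^{-a},r^{-2}),
\end{equation*}
where $F$ is smooth near $(z_0,0,0)$ and
$F_0:=F(z_0,0,0)=2\lambda^az_0\phi(z_0)>0$. The third derivatives of $f_t$ with
respect to $s$ are $O(r^{-a-3})$, and the Laplacian of $r^{-a}$ is
$a(a+2-d)r^{-a-2}$. A Taylor expansion on $\{|N|\le r/2\}$, whose complement has
exponentially small probability, now gives
\begin{equation*}
f_t(s)-Ef_t(s+N)=\left(\tfrac12a(a+2-d)F_0+o(1)\right)r^{-a-2}
\end{equation*}
as $r\to\infty$ and $t\to z_0$. Insert $t=c_s(\delta)$, for which
$Ef_t(s+N)=\delta$ when $r$ is large. We find constants $\kappa,r_0>0$ such that
the conditional rejection probability given $S=s$ is at least
$\delta+\kappa|s|^{-a-2}$ for $|s|\ge r_0$. Since $P_\beta(|S|<r_0)$ decays
exponentially, the rejection probability exceeds $\delta$ for all large $|\beta|$.
\end{proof}

\begin{remark}
\normalfont(i) In view of (\ref{rate}), the choice $a=d-2$ shows that the exponent
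in Theorem \ref{main}(b) is sharp for every $d\ge3$.

(ii) If $T$ coincides with a pivotal statistic for all large $|S|$, the
convergence in Theorem \ref{main}(b) is exponentially fast. The theorem then
applies in every dimension. An example is the pretest statistic
$|Z|\one(\varrho>\lambda)$ with $\lambda>z_0$. Thus, for $d\ge3$, hard and soft
selection of the same group of regressors lead to opposite conclusions.

(iii) As in Leeb and P\"otscher (2014), the comparison is with the worst-case test
for the given statistic. No optimality is claimed: conditioning on $S$ is also
possible here, and essentially returns the test that rejects for $|Z|>z_0$.
\end{remark}

\section{Beyond the Gaussian Model}

Consider now a sequence of null models with $B\subseteq\mathbb{R}^d$, and an
interior point $\beta_0$. For nonsingular matrices $D_n\to0$, let $Q_{n,h}$ be the
null distribution at $\beta_0+D_nh$, and put
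$\hat h_n=D_n^{-1}(\hat\beta_n-\beta_0)$. We assume that there are statistics
$S_n$ such that, under $Q_{n,0}$ and whenever $h_n\to h$,
\begin{equation}
\log\frac{dQ_{n,h_n}}{dQ_{n,0}}=h'S_n-\frac{|h|^2}{2}+o_p(1),\quad
S_n\Rightarrow N(0,I_d),\quad\hat h_n=S_n+o_p(1). \label{lan}
\end{equation}
This holds for efficient estimators in i.i.d.\ models that are differentiable in
quadratic mean with nonsingular information; see van der Vaart (1998), Chapters 7
and 8. Let $T_n$ be any statistics whose largest atom under $Q_{n,0}$ tends to
zero. They need not converge in distribution. Put
$G_{n,h}(t)=Q_{n,h}(T_n\ge t)$, assumed jointly measurable, and let
$p_n=G_{n,\hat h_n}(T_n)$ be the bootstrap $p$-value.

\begin{theorem}
\label{asy}Suppose (\ref{lan}) holds with $d\le2$. Then the following are
equivalent:

(i) $\limsup_nQ_{n,h}(p_n\le u)\le u$ for all $h\in\mathbb{R}^d$ and $0<u<1$.

(ii) The bootstrap is consistent, i.e.,
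$\sup_t|G_{n,\hat h_n}(t)-G_{n,0}(t)|\to0$ in $Q_{n,0}$-probability.

(iii) Under every $Q_{n,h}$, $p_n$ is asymptotically uniform on $(0,1)$.

\noindent For every $d\ge3$ there are examples in which (i) holds and (ii) fails.
\end{theorem}

\begin{proof}
Let $F_n$ be the cdf of $T_n$ under $Q_{n,0}$, and let $V_n=F_n(T_n)$. By passing
to subsequences, we may assume that $(V_n,S_n)\Rightarrow(V,S)$ under $Q_{n,0}$.
Then $V$ is uniform. Call the limit law $P_0$ and define $P_h$ as in Assumption G.
By Le Cam's third lemma, $(V_n,\hat h_n)$ has limit law $P_h$ under $Q_{n,h_n}$
whenever $h_n\to h$.

The function $G_h(v)=P_h(V\ge v)$ is jointly continuous, and
$\{V_n>F_n(t)\}\subseteq\{T_n\ge t\}\subseteq\{V_n\ge F_n(t)\}$. P\'olya's theorem
therefore gives
\begin{equation*}
\sup_t|G_{n,h}(t)-G_h(F_n(t))|\to0,
\end{equation*}
uniformly for $h$ in bounded sets. Hence $p_n\Rightarrow G_S(V)$ under each
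$Q_{n,h}$. Since the range of $F_n$ becomes dense in $[0,1]$, the supremum in (ii)
converges in distribution to $\sup_v|G_S(v)-G_0(v)|$. Thus (ii) holds if and only
if $V$ is pivotal, i.e., has the same distribution under all $P_h$. [This part of
the argument follows Beran (1997).]

If $V$ is pivotal, then (iii) holds, and (iii) implies (i). Finally, (i) and the
portmanteau theorem give $P_h(G_S(V)<u)\le u$ for all $h$ and $u$. By Lemma
\ref{pivot}, $V$ is then pivotal.

For $d\ge3$, take the model of Section 2 for each $n$, with its standardized
parameter in the role of $h$. Let $g(s)=\min(1,|s|^{2-d})$ and define $T\in(0,1)$
by
\begin{equation}
(1-T)(1-Tg(S))=\Phi(Z). \label{construct}
\end{equation}
Then $P_h(T\ge t)=(1-t)(1-tEg(h+N))$ for $0\le t\le1$. This depends on $h$, so (ii)
fails. Since $g$ is superharmonic, $Eg(h+N)\le g(h)$. Hence $p_n\ge\Phi(Z)$, and
(i) holds, even for every $n$.
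\end{proof}

\begin{remark}
\normalfont Statement (i) involves all levels. For conventional levels, Theorem
\ref{main} can be used instead. Suppose $(T_n,S_n)\Rightarrow(T,S)$ under
$Q_{n,0}$, with $T$ continuously distributed. The argument above gives
$\liminf_nQ_{n,h}(p_n<u)\ge P_h(p<u)$. So at each level where Theorem \ref{main}
yields $\Size(u)>u$ in the limit experiment, the size distortion does not vanish as
$n\to\infty$.
\end{remark}

If the point estimate $\hat\beta$ is replaced by a draw from a posterior
distribution, the role of recurrence can be stated without reference to dimension.
Let $B$ be any measurable space, and let the $P_\beta$ have positive, jointly
measurable densities $f_\beta$. Let $\pi$ be a $\sigma$-finite prior with
$0<\int f_\beta(x)\pi(d\beta)<\infty$ for all $x$. The posterior predictive
$p$-value is
\begin{equation*}
p^\pi=\int G_\beta(T)\,\pi(d\beta|X),\qquad G_\beta(t)=P_\beta(T\ge t).
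\end{equation*}
Meng (1994) and Rubin-Delanchy and Lawson (2014) describe its distribution when
$\beta$ is drawn from a proper prior. We ask whether it can hold its level at each
$\beta$, and we allow improper priors.

The Markov chain of Eaton (1992) moves from $\beta$ by drawing $X\sim P_\beta$ and
then $\beta^*\sim\pi(\cdot|X)$. Its transition operator $K$ has a positive
symmetric density with respect to $\pi$. By Lemma 1.6.4 and Theorem 1.6.3 of
Fukushima, Oshima, and Takeda (2011), applied to the semigroup $e^{t(K-I)}$, exactly
one of the following two cases occurs. In the \emph{recurrent} case there are
$\eta_k\in L^2(\pi)$ with $\eta_k\to1$ almost everywhere and
$\int E_\beta(\eta_k(\beta^*)-\eta_k(\beta))^2\pi(d\beta)\to0$. In the
\emph{transient} case there is a function $f>0$ with $\sum_{j\ge0}K^jf<\infty$
almost everywhere. Every proper prior gives a recurrent chain. Under Assumption G,
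the flat prior does so if and only if $d\le2$.

\begin{theorem}
\label{ppp}Eaton's chain is recurrent if and only if the following holds for every
continuously distributed, possibly randomized, statistic $T$, every
$c\in\mathbb{R}$, and all $0<\delta_1<\delta<1$. If the $\pi$-essential supremum of
$P_\beta(T>c)$ equals $\delta$, and if
\begin{equation}
P_\beta(p^\pi\le u)\le u\quad(\delta_1<u<\delta)\quad
\text{for $\pi$-almost all }\beta, \label{pppvalid}
\end{equation}
then $P_\beta(T>c)=\delta$ for $\pi$-almost all $\beta$.
\end{theorem}

\begin{proof}
Any randomization can be included in $X$ without changing the chain. Suppose the
chain is recurrent. Put $b=(G_\beta(T)-\delta_1)_+\one(T>c)$, and let $\bar b$ be its
posterior mean. Jensen's inequality gives $\bar b\ge(p^\pi-\delta_1)_+\one(T>c)$.
By (\ref{pppvalid}), for almost all $\beta$,
\begin{align*}
E_\beta\bar b^2&\ge\int_{\delta_1}^\delta2(u-\delta_1)P_\beta(p^\pi>u,\ T>c)\,du\\
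&\ge\int_{\delta_1}^\delta2(u-\delta_1)\left(G_\beta(c)-u\right)_+du=E_\beta b^2.
\end{align*}
The last equality holds because $G_\beta(T)$ is uniform and $G_\beta(c)\le\delta$.

Apply Lemma \ref{jensen} with $\xi_k$ the posterior mean of $\eta_k$. The quantity
$e_k$ there is half the integral in the definition of recurrence. We obtain
$b=\bar b$ almost everywhere. Under $P_\beta$, the essential supremum of $b$ is
$(G_\beta(c)-\delta_1)_+$, whereas that of $\bar b$ does not depend on $\beta$. Hence
$G_\beta(c)=\delta$ for almost all $\beta$.

Suppose now that the chain is transient, and let $h=\min(1,\sum_jK^jf)$. Then
$0<Kh\le h$ and $K^jh\to0$ almost everywhere. The latter forces the essential infimum
of $Kh$ to be zero. Let $g(X)$ be the posterior mean of $h$, so that
$E_\beta g=Kh(\beta)$. As in (\ref{construct}), define $T\in(0,1)$ by
$(1-T)(1-Tg(X))=V$, with $V$ an independent uniform variable. Then
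$G_\beta(t)=(1-t)(1-tKh(\beta))$, and $Kh\le h$ gives $p^\pi\ge V$. So
(\ref{pppvalid}) holds at all levels. For $c=1-\delta$, the essential supremum of
$G_\beta(c)$ is $\delta$, yet $G_\beta(c)<\delta$ for every $\beta$.
\end{proof}

\section{References}

\hspace*{\parindent}Barber, R.~F. \& L. Janson (2022): Testing Goodness-of-Fit and
Conditional Independence with Approximate Co-Sufficient Sampling. \emph{Annals of
Statistics} 50, 2514-2544.

Beran, R. (1997): Diagnosing Bootstrap Success. \emph{Annals of the Institute of
Statistical Mathematics} 49, 1-24.

Berger, R.~L. \& D.~D. Boos (1994): P Values Maximized Over a Confidence Set for the
Nuisance Parameter. \emph{Journal of the American Statistical Association} 89,
1012-1016.

Brown, L.~D. (1971): Admissible Estimators, Recurrent Diffusions, and Insoluble
Boundary Value Problems. \emph{Annals of Mathematical Statistics} 42, 855-903.

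Cavaliere, G. \& I. Georgiev (2020): Inference Under Random Limit Bootstrap Measures.
\emph{Econometrica} 88, 2547-2574.

Drton, M. \& B. Williams (2011): Quantifying the Failure of Bootstrap Likelihood Ratio
Tests. \emph{Biometrika} 98, 919-934.

Eaton, M.~L. (1992): A Statistical Diptych: Admissible Inferences -- Recurrence of
Symmetric Markov Chains. \emph{Annals of Statistics} 20, 1147-1179.

Fukushima, M., Y. Oshima \& M. Takeda (2011): \emph{Dirichlet Forms and Symmetric
Markov Processes}, 2nd ed. De Gruyter, Berlin.

Leeb, H. \& B.~M. P\"otscher (2014): Testing in the Presence of Nuisance Parameters:
Some Comments on Tests Post-Model-Selection and Random Critical Values.
arXiv:1209.4543, version of May 2014.

Loh, W.-Y. (1985): A New Method for Testing Separate Families of Hypotheses.
\emph{Journal of the American Statistical Association} 80, 362-368.

Loh, W.-Y. \& W. Zheng (2009): On Bootstrap Tests of Hypotheses. \emph{IMS Lecture
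Notes--Monograph Series} 57, 93-116.

McCloskey, A. (2017): Bonferroni-Based Size-Correction for Nonstandard Testing
Problems. \emph{Journal of Econometrics} 200, 17-35.

Meng, X.-L. (1994): Posterior Predictive $p$-Values. \emph{Annals of Statistics} 22,
1142-1160.

Robins, J.~M., A. van der Vaart \& V. Ventura (2000): Asymptotic Distribution of P
Values in Composite Null Models. \emph{Journal of the American Statistical
Association} 95, 1143-1156.

Rubin-Delanchy, P. \& D.~J. Lawson (2014): Posterior Predictive $p$-Values and the
Convex Order. arXiv:1412.3442.

Silvapulle, M.~J. (1996): A Test in the Presence of Nuisance Parameters. \emph{Journal
of the American Statistical Association} 91, 1690-1693.

Stein, C.~M. (1981): Estimation of the Mean of a Multivariate Normal Distribution.
\emph{Annals of Statistics} 9, 1135-1151.

Tuvaandorj, P. (2026): Bootstrap Likelihood Ratio Tests: Quotient Geometry and
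Conditional Inference. arXiv:2611.37598.

van der Vaart, A.~W. (1998): \emph{Asymptotic Statistics}. Cambridge University Press,
Cambridge.

Yuan, M. \& Y. Lin (2006): Model Selection and Estimation in Regression with Grouped
Variables. \emph{Journal of the Royal Statistical Society, Series B} 68, 49-67.

\appendix

\section{Appendix}

\begin{lemma}
\label{pvalue}Suppose Assumption G holds and $T$ has no atom strictly above
$\inf_\beta c_\beta(\delta)$. Then $\{T>c_S(u)\}=\{p<u\}$ almost surely for each
$0<u\le\delta$.
\end{lemma}

\begin{proof}
If $G_s(t)<u$, left-continuity of $G_s$ gives $t>c_s(u)$. Conversely, suppose
$t>c_s(u)$ and $G_s(t)\ge u$. Then $P_s(c_s(u)<T<t)=0$. So either $t$ lies outside the
support of $T$, which is the same for all $\beta$, or it is the right endpoint of one of
the countably many gaps of that support. Since $t>c_s(u)\ge c_s(\delta)$, it is not an
atom. These values of $t$ thus form a null set.
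\end{proof}

\begin{lemma}
\label{cutoff}Let $d\le2$. There are continuous, compactly supported functions
$\eta_k:\mathbb{R}^d\to[0,1]$ with $\eta_k\to1$ pointwise, and functions
$\omega_k\ge0$, such that
\begin{equation*}
\int\omega_k^2\,ds\to0,\qquad
\int E\left(|\eta_k(s+N)-\eta_k(s)|-\omega_k(s)\right)_+ds\to0.
\end{equation*}
In particular, $\int E(\eta_k(s+N)-\eta_k(s))^2ds\to0$.
\end{lemma}

\begin{proof}
Put $q=q(s)=e+|s|$ and $\ell(s)=4(\log q)^{1/2}$, and define
\begin{equation*}
\eta_k(s)=\min\left(1,(2-k^{-1}\log\log q)_+\right),\qquad
\omega_k(s)=\sup_{|y|\le\ell(s)}|\eta_k(s+y)-\eta_k(s)|.
\end{equation*}
We have $|\nabla\eta_k|\le(kq\log q)^{-1}$ almost everywhere, and
$q(s+y)\ge\max(e,q(s)/C)$ for $|y|\le\ell(s)$. Hence
$\omega_k^2\le C(k^2q^2\log q)^{-1}$, and $\omega_k=0$ unless $\log\log q\le2k+C$. For
$d\le2$, polar coordinates give $\int\omega_k^2\,ds\le Ck^{-2}(2k+C)\to0$.

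The second integrand is at most
$k^{-1}E[|N|\one(|N|>\ell(s))]\le Ck^{-1}q^{-4}$, whose integral tends to zero. The last
claim follows from $z^2\le2\omega^2+2(z-\omega)_+$, valid for $0\le z\le1$ and
$\omega\ge0$.
\end{proof}

\begin{lemma}
\label{mean}Let $d\ge3$, $\delta>0$, and $f(s)=g(|s|^{2-d})$ for $s\ne0$. Suppose
$g:(0,\infty)\to[0,1]$ is continuous, nonincreasing, and convex on $\{g\le2\delta\}$. If
$s_0\ne0$ and $f(s_0)=\delta$, then $Ef(s_0+N)\ge\delta$.
\end{lemma}

\begin{proof}
The point $v_0=|s_0|^{2-d}$ is interior to the interval $\{g\le2\delta\}$. Let $-m\le0$
be the slope of a supporting line of $g$ at $v_0$ on that interval. If $m=0$, then
$g\ge\delta$ everywhere. Otherwise put $b=\delta/m$ and
\begin{equation*}
\chi(s)=\max\left(-b,\min(b,v_0-|s|^{2-d})\right).
\end{equation*}
Then $f\ge\delta+m\chi$ and $\chi(s_0)=0$, so it suffices to show $E\chi(s_0+N)\ge0$.

Let $\nu_r$ be the uniform distribution on the sphere of radius $r$. By Newton's theorem,
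the distributional Laplacian of $\min(|s|^{2-d},r^{2-d})$ is $-k_d\nu_r$, where $k_d>0$
does not depend on $r$. If $b\ge v_0$, then $\chi=v_0-\min(|s|^{2-d},v_0+b)$ is
subharmonic, and the claim follows.

If $b<v_0$, define $r_1<r_2$ by $r_1^{2-d}=v_0+b$ and $r_2^{2-d}=v_0-b$. Then
$\chi=b+\min(|s|^{2-d},r_2^{2-d})-\min(|s|^{2-d},r_1^{2-d})$. With $\phi_\tau$ the density
of $N(0,\tau I_d)$, the heat equation gives
\begin{equation*}
E\chi(s_0+N)=\frac{k_d}{2}\int_0^1\!\int
\left[\phi_\tau(s_0-r_1y)-\phi_\tau(s_0-r_2y)\right]\nu_1(dy)\,d\tau.
\end{equation*}
Convexity of $v\mapsto v^{-1/(d-2)}$ implies $r_1+r_2\ge2|s_0|$. Hence, for every unit
vector $y$,
\begin{equation*}
|s_0-r_2y|^2-|s_0-r_1y|^2=(r_2-r_1)(r_1+r_2-2s_0'y)\ge0,
\end{equation*}
and the integrand is nonnegative.
\end{proof}

For finite $\pi$, the next lemma reduces to the equality case of Jensen's inequality, the
inequality underlying Meng's (1994) analysis.

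\begin{lemma}
\label{jensen}Let $M(d\beta,d\omega)=\pi(d\beta)M_\beta(d\omega)$, where $\pi$ is
$\sigma$-finite and $M_\beta$ is a probability kernel with expectation $E_\beta$. Let
$X=X(\omega)$ have a $\sigma$-finite distribution under $M$. Let $0\le b\le1$ be a function
of $(\beta,\omega)$, and let $\bar b$ be its conditional expectation given $X$. Suppose
there are $\eta_k\in L^2(\pi)$ with $\eta_k\to1$ almost everywhere, and functions
$\xi_k$, such that $e_k=\int(\eta_k(\beta)-\xi_k(X))^2dM\to0$. If
$E_\beta\bar b^2\ge E_\beta b^2$ for almost all $\beta$, then $b=\bar b$ almost everywhere.
\end{lemma}

\begin{proof}
We have $(b-\bar b)^2=2\bar b(\bar b-b)+b^2-\bar b^2$ and
$\int\xi_k^2\bar b(\bar b-b)\,dM=0$. Therefore
\begin{equation*}
I_k:=\int\eta_k^2(b-\bar b)^2dM\le2\int(\eta_k^2-\xi_k^2)\bar b(\bar b-b)\,dM
\le4(I_ke_k)^{1/2}+2e_k,
\end{equation*}
where we used $|\eta_k^2-\xi_k^2|\le2|\eta_k||\eta_k-\xi_k|+(\eta_k-\xi_k)^2$. Thus
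$I_k\to0$, and Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}
\label{pivot}Suppose Assumption G holds with $d\le2$ and $T$ is continuously distributed.
If $P_\beta(p<u)\le u$ for all $\beta$ and all $0<u<1$, then $T$ is pivotal.
\end{lemma}

\begin{proof}
With $\mu$ as in the proof of Theorem \ref{main}, let
$d\tilde P_\theta=\phi_{1/2}(S-\theta)\,d\mu$. Give $\beta$ Lebesgue measure, draw
$\theta\sim N(\beta,I_d/2)$, and then draw $X\sim\tilde P_\theta$. Given $\beta$, we have
$X\sim P_\beta$. Given $X$, we have $\theta\sim N(S,I_d/2)$.

Put $\tilde G_\theta(t)=\tilde P_\theta(T\ge t)$ and $b=\tilde G_\theta(T)$. Then $b$ is
uniform given $\beta$, and $\bar b=p$. The assumption gives
$E_\beta\bar b^2\ge1/3=E_\beta b^2$. Apply Lemma \ref{jensen} with $\eta_k$ from Lemma
\ref{cutoff} and $\xi_k=\eta_k(S)$. It shows that, for almost every $x$,
$\tilde G_\theta(T(x))=p(x)$ for almost all $\theta$. Averaging over $\theta$ gives
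$G_\beta(T)=G_0(T)$ almost surely. So $G_0(T)$ is uniform under every $P_\beta$. Since $T$
is almost surely a fixed function of $G_0(T)$, it is pivotal.
\end{proof}

\begin{remark}
\label{sharp}\normalfont The following examples, all with $d=1$, mark the limits of Theorem
\ref{main}. In them $Z$ is standard normal and independent of $S$, and
$z_u=\Phi^{-1}(1-u)$.

(i) \emph{Condition (\ref{exact}) is needed.} For $T=Z+S$ we have $c_{\sup}(u)=\infty$. The
bootstrap test rejects if $Z>\sqrt2z_u$, and so holds every level $u\le1/2$. This is the
situation studied by Robins, van der Vaart, and Ventura (2000).

(ii) \emph{A single level can be exceptional.} Let $g(s)=\varepsilon/(1+e^s)$. Given $S=s$,
let $T$ be uniform on $(1,2)$, equal to $\Phi(s)$, or equal to $\Phi(s+m)$, with
probabilities $\delta-2g(s)$, $Mg(s)$, and $g(s)$, respectively. Otherwise let it be uniform
on $(-1,0)$. Choose $M$ with $ME[e^{-N}\one(N>0)]>2Ee^{|N|}$, then $m>0$ with
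$M\Pr(N>m)<Ee^{-|N|}$, and then $\varepsilon>0$ so small that this defines a distribution.
Since $g$ is decreasing and $\log g$ is $1$-Lipschitz, $p<\delta$ in the first and third case
and $p>\delta$ in the other two. Hence $c_{\sup}(\delta)=1$, and (\ref{pos}) and
(\ref{exact}) hold. Yet the rejection probability is $\delta-E_\beta g(S)<\delta$.

(iii) \emph{The choice of estimator matters.} Let $\hat\beta=S+Z$, which has the form of an
unrestricted least-squares estimator. Let $T=Z+h(\hat\beta)$ with
$h(s)=1/(1+e^{-\varepsilon s})$. We have $0<h'\le\varepsilon$ and
$h(\beta+y)-h(\beta)=h'(\beta)(y+O(\varepsilon y^2e^{\varepsilon|y|}))$. Conditioning on
$\hat\beta$ and expanding gives, uniformly in $\beta$ and $u$,
\begin{equation*}
P_\beta\left(T>z_u+h(\beta)\right)=u+h'(\beta)\left(z_u\phi(z_u)+O(\varepsilon)\right).
\end{equation*}
For $u$ in a compact subset of $(0,1/2)$ and small $\varepsilon$, it follows that
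$c_\beta(u)>z_u+h(\beta)$. The bootstrap test then rejects only if $Z>z_u$. It holds its
level, although (\ref{pos}) and (\ref{exact}) are satisfied with $c_{\sup}(u)=z_u+1$.
\end{remark}

\end{document}
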